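# The Critical Dimension of Partitioned Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the marginal effect $k'(x_0)$ can be estimated when a conditional quantile has the form $k(x)+l(z)$, with $x$ scalar and $z$ of dimension $d$. Let $k$ have Hölder smoothness $s>1$, let $l$ be bounded with $L^2$ smoothness $\beta$, and let $Z$ have a bounded density. The density of the error and $X$ given $Z$ is assumed to be positive, Hölder of order $\alpha\le1$ in the error, Lipschitz in $x$, and $\beta$-smooth in $z$ at the quantile. The minimax rate is then

$$n^{-(s-1)/(2s+1)}+(n\log n)^{-(1+\alpha)\beta/(2\beta+d)},$$

and an oracle efficient estimator exists exactly when the first term dominates. For $s=3$, $\beta=2$ and $\alpha=1$, this means $d\le10$.

The second term persists when $X$ is independent of $Z$ and the design is known, a case in which mean regression has no curse of dimensionality. For $\alpha=1$, its exponent is already forced by the uniform design and a Hölder function $l$. In particular, with Lipschitz error densities, the slope of a partially linear quantile model cannot be estimated uniformly at rate root $n$ when $\beta<d/2$.

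Keywords: Quantile Regression, Additive Model, Oracle Efficiency, Minimax Rate, Preestimation.

## 1 Introduction

Applied work is often interested in one regressor while having to control for many others. A model which leaves the controls unrestricted is

$$Y_i=k(X_i)+l(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with $X_i$ scalar and $Z_i\in\mathbb R^d$. An estimator of $k'(x_0)$ is called oracle efficient if it has the limit law available to someone who knows $l$.

Christopeit and Hoderlein (2004) study (1.1), their Model I, for conditional means. They report that preestimation leaves their local partitioned regression estimator oracle efficient, without extra smoothness, when there are fewer than ten regressors. They also ask for a counterpart for regression quantiles, that is, under

$$\mathbb P(\varepsilon_i\le0\mid X_i,Z_i)=\tau.\tag{1.2}$$

We construct such a counterpart and find the exact dimension beyond which none exists. Under the assumptions of Section 2, with $\alpha\le1$, it is

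$$d^*=\beta\left[\frac{(1+\alpha)(2s+1)}{s-1}-2\right].\tag{1.3}$$

Three derivatives of $k$, two of $l$ and a Lipschitz error density give $d^*=10$. This is close to their bound for means, but the cause is different. If $X$ is independent of $Z$, a mean regression on $X$ alone recovers $k'$ at the one dimensional rate for every $d$. For quantiles, the bound $d^*$ remains in force.

Additive quantile models have been studied by De Gooijer and Zerom (2003), Horowitz and Lee (2005), and Lee, Mammen and Park (2010). There $l$ is itself a sum of univariate functions. Lee (2003) allows a multivariate $l$ when $k$ is linear, and Galvao, Gu and Volgushev (2020) treat fixed effects. These papers give sufficient conditions, as does Wahl (2014) for (1.1) with conditional means.

Root $n$ theory usually asks that $l$ be estimable faster than $n^{-1/4}$, which means $\beta>d/2$. For means, Robins et al. (2008) lowered the required smoothness to $d/4$ when the design is sufficiently regular. Jin, Mackey and Syrgkanis (2025) exhibit barriers to such improvements when only black box preestimators are available. We show that for quantiles with Lipschitz error densities the threshold $d/2$ cannot be lowered, even by an estimator that exploits the smoothness of $l$.

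The mathematically closest results concern nonlinear functionals in Gaussian models. There, too, the attainable bias is a power of the estimation error determined by the smoothness of the functional, and $n$ can be replaced by $n\log n$. See Lepski, Nemirovski and Spokoiny (1999), Han, Jiao and Mukherjee (2020), and Koltchinskii and Zhilova (2021). Our target is linear in the quantile function, and the nonlinearity comes from the unknown error distribution.

Section 2 states the assumptions, Section 3 gives the lower bounds, and Section 4 constructs an estimator that attains them. An outlook follows. The proofs are in two appendices.

## 2 Model and Applications

Fix $\tau,x_0\in(0,1)$, $s>1$ and $\alpha,\beta>0$. The parameter of interest is $\theta=k'(x_0)$.

The norm $\|g\|_{C^a}$ is the largest of the sup norms of the derivatives of order less than $a$ and the Hölder seminorms, with exponent $a-\lceil a\rceil+1$, of the highest of these derivatives. Thus $C^1$ means bounded and Lipschitz. If $1/r$ is an integer, the *$r$-grid* is the partition of $[0,1]^d$ into cubes of side $r$. Throughout, $L$ is a fixed constant, sufficiently large in terms of $\tau,d,s,\alpha,\beta$.

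**Assumptions**

(A1) The observations are iid and satisfy (1.1) and (1.2), with $X\in[0,1]$ and $Z\in[0,1]^d$. The density of $Z$ is at most $L$, and the density of $X$ satisfies $\|f_X\|_{C^1}\le L$.

(A2) The density $f(e,x|z)$ of $(\varepsilon,X)$ given $Z=z$ satisfies $\int f(e,x|z)\,de\le L$ and $f(e,x|z)\ge L^{-1}\exp(-Le^2)$.

(A3) For all $x,x',z$,
$$\|f(\cdot,x|z)\|_{C^\alpha}\le L,\qquad\|f(\cdot,x|z)-f(\cdot,x'|z)\|_{C^\alpha}\le L|x-x'|.$$

(A4) For all $x,x'$,
$$\|f(0,x|\cdot)\|_{C^\beta}\le L,\qquad\|f(0,x|\cdot)-f(0,x'|\cdot)\|_{C^\beta}\le L|x-x'|.$$

(A5) $\|k\|_{C^s}\le L$, $\int_0^1k=0$ and $|l|\le L$. On every $r$-grid there is a piecewise polynomial $l_r$ of degree less than $\beta$ with $\|l-l_r\|_{L^2(dz)}\le Lr^\beta$.

Let $\mathcal P$ be the class of distributions satisfying (A1)–(A5). The density of $Z$ may be discontinuous and may vanish on parts of the cube. The approximation condition in (A5) holds on Hölder and Sobolev balls of order $\beta$, and $\int k=0$ is a normalization.

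The model includes the following cases.

1. The partially linear quantile model, in which $k(x)=\theta(x-1/2)$.
2. Heteroscedastic models with $\varepsilon=\sigma(X,Z)U$, where $U$ is independent of the regressors and has $\tau$-quantile zero.
3. Experiments in which a dose $X$ is assigned independently of the characteristics $Z$ and may change the shape of the outcome distribution.

We call $a_n$ the *minimax rate* if some estimator has error $O_P(a_n)$ uniformly over the class and, for some $c_0>0$,

$$\liminf_n\ \inf_{\hat\theta}\ \sup\ \mathbb P(|\hat\theta-\theta|\ge c_0a_n)>0.$$

Finally, put

$$B_n=(n\log n)^{-(1+\alpha)\beta/(2\beta+d)}.$$

## 3 Quantile Model I - Limits to Estimation

The lower bounds rest on the following idea. Add to a normal density a ripple with wavelength of order $c$ and height of order $c^\alpha$. This moves the median by an amount of order $c^{1+\alpha}$, and reversing the ripple moves it the other way. Reversing a ripple is the same as shifting it by half a wavelength. If the data cannot locate $l(z)$ to within $c$, the two cases look alike. Letting the height vary with $x$ turns this ambiguity into an ambiguity about the slope.

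**Theorem 3.1** *For every $\alpha>0$ there is $c_0>0$ such that*

$$\liminf_n\ \inf_{\hat\theta}\ \sup_{\mathcal P}\ \mathbb P(|\hat\theta-\theta|\ge c_0B_n)\ge\tfrac12.$$

*This remains true if $k$ is linear, $X$ is uniform and independent of $Z$, and $Z$ has a suitable known density depending on $n$.*

The density used in the proof vanishes between small cubes, a device also used by Kennedy et al. (2024). For $\alpha\ge1$, the exponent depends neither on these gaps nor on measuring the smoothness of $l$ in $L^2$.

**Theorem 3.2** *Let $\alpha\ge1$. Let $\mathcal P_0\subset\mathcal P$ be the subclass in which $(X,Z)$ is uniform on $[0,1]^{d+1}$, $k$ is linear and $\|l\|_{C^\beta}\le L$. For every $\nu>0$,*

$$\liminf_n\ \inf_{\hat\theta}\ \sup_{\mathcal P_0}\ \mathbb P\left(|\hat\theta-\theta|\ge n^{-(1+\alpha)\beta/(2\beta+d)-\nu}\right)\ge\tfrac12.$$

**Remark 3.1:** For the median, both proofs use errors that are independent of $Z$ given $X$. Since $\alpha$ may be arbitrarily large, no fixed number of derivatives of the error density removes the curse of dimensionality.

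## 4 Quantile Model I - Feasible Estimation

In this section $\alpha\le1$. Let $h\asymp n^{-1/(2s+1)}$ and $1/r=\lceil(n\log n)^{1/(2\beta+d)}\rceil$, so that $B_n\asymp r^{\beta(1+\alpha)}$.

A polynomial quantile regression on a cube of side $r$ has approximation error $r^\beta$, but its standard deviation is $r^\beta\sqrt{\log n}$. We remove the extra factor by estimating its coefficients with a random *signed measure*. The expectation of this measure is a probability distribution concentrated at scale $r^\beta$.

Split the data into two halves. All subsamples below, except the last, are disjoint parts of the first half, with total expected size at most $n/4$. A Poisson subsample is one whose size is drawn from a Poisson distribution. The data run out with probability $o(1)$, and we ignore this event. The tuning constants $R,\eta,\eta_1,C_0,q_0$ are chosen in Appendix 2.

### 4.1 Preestimation of $l$

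Fix a trimming level $\delta\in(0,1/6]$. Using a subsample with size of order $n$, keep the cubes of the $r$-grid whose empirical probability is at least $2\delta r^d$. Let $\mathcal Z$ be their union. For $z$ in a cube $Q$, let $b(z)\in\mathbb R^D$ list the monomials of degree less than $\beta$, in coordinates that map $Q$ to $[0,1]^d$.

Let $\kappa$ be a guess for $k$, with $|\kappa|\le2L$. Write $\lambda_Q$ for the population coefficient in the $\tau$-quantile regression of $Y-\kappa(X)$ on $b(Z)$, given $Z\in Q$. Let $\bar\lambda$ be the projection of $\lambda\in\mathbb R^D$ onto the ball of radius $R$. For a Poisson subsample of expected size $n_*$, put

$$\xi_i=-\frac{\eta}{n_*r^d}\,b(Z_i)\left[1\{Y_i-\kappa(X_i)\le\bar\lambda'b(Z_i)\}-\tau\right]1\{Z_i\in Q\}.$$

An *ordinary step* moves $\lambda$ to $\bar\lambda+\sum_i\xi_i$. This is a stochastic gradient step.

Let $J$ be a symmetric probability density on $\mathbb R^D$ whose Fourier transform $J^{\rm ft}$ is smooth and supported in the unit ball. A *signed step of width $w$* spreads a unit mass at $\lambda$ according to the real, signed density

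$$\hat J(y)=(2\pi)^{-D}\int J^{\rm ft}(wt)\,e^{-\mathrm it'(y-\bar\lambda)}\prod_i(1+\mathrm it'\xi_i)\,dt.\tag{4.1}$$

This combines a deconvolution kernel (Stefanski and Carroll (1990)) with the Poisson product estimator of an exponential (see Beskos et al. (2006)).

Given a budget $n'$ with $n/(\log n)^5\le n'\le n$, set

$$q=\lceil(\log n)^2\rceil,\qquad c=C_0(n'r^d\log n)^{-1/2}\asymp r^\beta(n/n')^{1/2}.$$

Start from a unit mass at zero and take steps numbered $j=q,q-1,\dots,1$. Step $j$ uses a fresh Poisson subsample of expected size $n'/(2j^2)$. It is ordinary if $j>\sqrt{\log n}$, and signed with width $j^2c$ otherwise. Call the resulting measure $\hat\mu_Q$. Put

$$\Gamma_Q=\int\left(1+\frac{|\lambda-\lambda_Q|}{c}\right)|\hat\mu_Q|(d\lambda),\qquad\zeta=\frac14\min\left\{\frac1{2s+1},\frac{\beta}{2\beta+d}\right\}.$$

**Lemma 4.1** *Let $\mathbb P(Z\in Q)\ge\delta r^d$. For suitable $R,\eta,C_0$ and all large $n$, the measure $\hat\mu_Q$ has total mass one and $\mathbb E\Gamma_Q^2\le n^\zeta$. Its expectation is the law of a random vector $\Lambda_Q$ with*

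$$\mathbb E|\Lambda_Q-\lambda_Q|^2\le Cc^2,\qquad|\mathbb E\Lambda_Q-\lambda_Q|\le Cc^{1+\alpha}.$$

*These bounds are uniform in $Q$, $\kappa$, $n'$ and the distribution in $\mathcal P$.*

The estimated quantile score is

$$\hat\psi(y,z)=\int\left[1\{y\le\lambda'b(z)\}-\tau\right]\hat\mu_Q(d\lambda),\qquad z\in Q\subset\mathcal Z,$$

with $\hat\psi=0$ outside $\mathcal Z$.

### 4.2 Preestimation of $k$

Consider the piecewise polynomials of degree less than $s$ on $\lceil1/h\rceil$ equal intervals, with integral zero. Let $(p_v)$ be an orthonormal basis of this space in $L^2[0,1]$. Let $\mathcal K$ be its convex subset defined by $|\kappa|\le2L$.

Start from $\kappa_q=0$. For $j=q,\dots,1$, construct a fresh score $\hat\psi$ with guess $\kappa_j$ and budget $n_j\asymp n/j^2$. On a further subsample of size $n_j$, compute

$$\kappa_{j-1}=\operatorname{Proj}_{\mathcal K}\left[\kappa_j-\eta_1\sum_vp_v\,\frac1{n_j}\sum_ip_v(X_i)\,\hat\psi(Y_i-\kappa_j(X_i),Z_i)\right].\tag{4.2}$$

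Put $\hat\kappa=\kappa_0$.

### 4.3 The Local Regression

Let $K$ be a bounded probability density on $[-1,1]$. Write

$$\mathbf u=(1,u,\dots,u^{\lceil s\rceil-1})',\qquad u_i=(X_i-x_0)/h,\qquad S=\int K(u)\mathbf u\mathbf u'\,du.$$

Components are numbered from zero, and $\mathbf e_0,\mathbf e_1$ are the first two unit vectors. Define

$$\hat H(\vartheta)=\frac1{n''h}\sum_iK(u_i)\,\mathbf u_i\,\hat\psi(Y_i-\vartheta'\mathbf u_i,Z_i).$$

Each evaluation of $\hat H$ uses a fresh score, built with guess $\hat\kappa$ and the same budget $n'\asymp n$. It also uses a fresh subsample of size $n''\asymp n$.

Let $a=(B_n+h)^{2/3}$. Let $\vartheta^{(0)}$ be $\mathbf e_0$ times the average of $\hat\kappa$ over $[x_0-a,x_0+a]$. For a fixed number $q_0$ of steps, compute

$$\hat f=a^{-1/2}\mathbf e_0'\hat H(\vartheta^{(0)}+a^{1/2}\mathbf e_0),\qquad\vartheta^{(j+1)}=\vartheta^{(j)}-(\hat fS)^{-1}\hat H(\vartheta^{(j)}).\tag{4.3}$$

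The last evaluation sums over the entire second half of the data. Take $\mathbf e_1'\vartheta^{(q_0)}/h$, repeat with the halves exchanged, and call the average $\hat\theta$.

Let $K^*(u)=\mathbf e_1'S^{-1}\mathbf uK(u)$, and put

$$b_n=\frac1h\int K^*(u)k(x_0+hu)\,du-\theta,\qquad V=\frac{\tau(1-\tau)\int K^*(u)^2du}{f_X(x_0)\,f_{\varepsilon|X}(0|x_0)^2}.$$

These are the leading bias and the variance constant of the infeasible local polynomial quantile regression of $Y-l(Z)$ on $X$ (cf. Chaudhuri (1991)). Note that $b_n=O(h^{s-1})$.

**Theorem 4.2** *Let $\alpha\le1$. For fixed $\delta$, uniformly over $\mathcal P$,*

$$\hat\theta-\theta=O_P\left(n^{-(s-1)/(2s+1)}+B_n\right).$$

*If $d\le d^*$ and $\delta=\delta_n$ tends to zero sufficiently slowly, then, uniformly over $\mathcal P$,*

$$\sqrt{nh^3/V}\,(\hat\theta-\theta-b_n)\xrightarrow{d}\mathcal N(0,1).$$

**Remark 4.1:** Differentiation does not inflate the preestimation bias to $B_n/h$. The reason is the one behind local partitioned regression: within a small window, $X$ is nearly independent of the other variables. The bias is therefore nearly constant across the window and goes into the intercept.

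Together with Section 3, this gives the main result.

**Theorem 4.3** *Let $\alpha\le1$.*

*(i) The minimax rate over $\mathcal P$ is $n^{-(s-1)/(2s+1)}+B_n$.*

*(ii) An estimator that is oracle efficient uniformly over $\mathcal P$ exists if and only if $d\le d^*$. For $\alpha=1$, the same holds over $\mathcal P_0$.*

*(iii) If $d>2\alpha\beta$, the minimax rate over the partially linear submodel of $\mathcal P$ is $B_n$, which is slower than $n^{-1/2}$.*

**Remark 4.2:** The logarithm decides the boundary case. For $s=3$, $\beta=2$, $\alpha=1$ and $d=10$, a bias of order $n^{-2\beta/(2\beta+d)}$ would be as large as the oracle's standard deviation $n^{-2/7}$. The signed steps reduce it to $(n\log n)^{-2/7}$.

## 5 Outlook

For error densities of Hölder order at most one, the results give the exact cost of not knowing $l$. Two questions about rates remain open. For $\alpha>1$ we have only lower bounds, and further terms may enter the minimax rate. For the uniform design with Hölder $l$ and $\alpha=1$, we have the exponent but not the logarithmic factor.

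The estimator uses knowledge of the smoothness indices and of $L$, and the signed steps are expensive to compute. An adaptive and computationally simple version would be valuable in applications.

## 6 Appendix 1

This appendix proves the results of Section 3. Here $\eta>0$ is a small constant, and $\varphi$ and $G$ are the standard normal density and distribution function.

### 6.1 The Two Alternatives

First let $\tau=1/2$. Let $c\to0$, $\theta_n=\eta c^{1+\alpha}$ and $\tilde x=x-1/2$. Define

$$I(w)=\int_w^\infty\varphi(u)\sin(u/c)\,du,\qquad\gamma(x)=\frac{G(\theta_n\tilde x)-1/2}{I(\theta_n\tilde x)}.$$

The function $I$ is even, and two integrations by parts give $I(w)=c\varphi(w)\cos(w/c)+O(c^2)$. For $|w|\le\theta_n$ we thus have $I(w)\asymp c$ and $|I'(w)|\le\theta_n/c$. Hence $|\gamma|+|\gamma'|\le C\eta c^\alpha$.

Let $X$ be uniform and independent of $Z$. For $\sigma=\pm1$, let $Y-l(Z)$ have conditional density

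$$\varphi(w)\left[1+\sigma\gamma(x)\sin(w/c)\right].\tag{A1.1}$$

Its distribution function $G(w)-\sigma\gamma(x)I(w)$ equals $1/2$ at $w=\sigma\theta_n\tilde x$. So (1.1) and (1.2) hold with $k(x)=\sigma\theta_n\tilde x$.

The density $f(e,x|z)$ is (A1.1) evaluated at $w=e+\sigma\theta_n\tilde x$, and does not depend on $z$. In both $f$ and $\partial_xf$, the terms of frequency $1/c$ have amplitude $O(\eta c^\alpha)$. Therefore (A2)–(A4) hold.

For $\tau<1/2$, replace each $Y_i$ with probability $1-2\tau$ by an independent draw from a fixed smooth density supported in $[2,3]$. For $\tau>1/2$, use probability $2\tau-1$ and the interval $[-3,-2]$. If $|k+l|\le1$, then $k+l$ becomes the $\tau$-quantile and (A2)–(A4) still hold. This operation does not increase total variation distances, so it suffices to treat the median.

We will put a prior on $l$ under which the assumptions hold with probability tending to one. Let $\mathbb P_\pm$ be the resulting mixtures for $\sigma=\pm1$. If their total variation distance tends to zero, the sign of any estimator is wrong with probability at least $1/2-o(1)$ under one of them. This gives the lower bound $\theta_n$.

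### 6.2 Proof of Theorem 3.1

Take $r$ as in Section 4, $c=\eta r^\beta$ and $m=nr^d$. Let $Z$ be uniform on the union of the concentric subcubes with half the volume of the grid cubes. Put $l=\sum_QA_Q\chi_Q$. Here $\chi_Q$ is a rescaled smooth bump with values in $[0,1]$, supported in $Q$ and equal to one on the subcube.

Let $g$ be a real function with $\int g^2=1$ whose Fourier transform is smooth and supported in $[-1/4,1/4]$. Draw the $A_Q$ independently from the density $\mu(a)=c^{-1}g(a/c)^2$. This is an entire function, and Plancherel's identity gives

$$\int|\mu(a+\mathrm iv)|\,da\le e^{|v|/(2c)}.\tag{A1.2}$$

All moments of $A_Q/c$ are finite. So, with probability tending to one, $\max|A_Q|\le1/2$ and $r^d\sum A_Q^2\le Cc^2$.

On this event (A5) holds for small $\eta$. On grids of side $r_1\ge r$, approximate $l$ by zero. On finer grids, the Bramble–Hilbert inequality bounds the approximation error by $Cr_1^{\lceil\beta\rceil}$ times the $L^2$ norm of the derivatives of order $\lceil\beta\rceil$. This is at most $Cc(r_1/r)^{\lceil\beta\rceil}\le C\eta r_1^\beta$.

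Condition on the regressors. With probability tending to one, each cube contains $N\le2m$ observations. Under either mixture, different cubes are independent. In one cube, write

$$\prod_{i=1}^N\left[1+\gamma(X_i)\sin(y_i/c-\omega)\right]=\sum_{|j|\le N}F_j(y)e^{\mathrm ij\omega}.$$

The left side is nonnegative, so $|F_j|\le F_0$. Given $A_Q=a$, the two alternatives correspond to $\omega=a/c$ and $\omega=a/c+\pi$. The mixture densities therefore differ by

$$p_+(y)-p_-(y)=2\sum_{j\text{ odd}}F_j(y)\int\prod_i\varphi(y_i-a)\,e^{\mathrm ija/c}\mu(a)\,da.$$

As in lower bounds for deconvolution (Fan (1991)), the normal factor suppresses the high frequencies. Shift the contour from $a$ to $a+\mathrm iv\operatorname{sign}(j)$, where $v=1/(4mc)\ge c$. We have $|\varphi(w+\mathrm iv)|=e^{v^2/2}\varphi(w)$ and, for real $a$,

$$\int F_0(y)\prod_i\varphi(y_i-a)\,dy\le\left(1+e^{-1/(2c^2)}\right)^N\le2.$$

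Together with (A1.2), this yields

$$\int|p_+-p_-|\le Ce^{mv^2+v/(2c)}\sum_{j\ge1}e^{-jv/c}\le C\exp\left(-\frac1{16mc^2}\right).$$

Since $mc^2\le\eta^2/\log n$, the right side is $O(n^{-2})$ for small $\eta$. There are at most $n$ cubes, so the total variation distance tends to zero. Finally, $\theta_n\asymp B_n$. ■

### 6.3 Proof of Theorem 3.2

Fix $0<\nu<\beta/(2d)$. Choose an $r$-grid with $nr^{d+2\beta}\asymp n^{-4\nu}$, and put

$$m=nr^d,\qquad\varrho=\eta r^\beta,\qquad c=\varrho n^{-\nu}.$$

Then $m$ grows like a power of $n$, and $m\varrho^2\le Cn^{-4\nu}$. Also $\theta_n\ge n^{-(1+\alpha)\beta/(2\beta+d)-C\nu}$ for large $n$, with $C$ independent of $\nu$. As $\nu$ is arbitrary, it suffices to show that the distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero.

Let $\chi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$. Put

$$l(z)=\sum_jA_j\chi(z/r-j),$$

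where the $A_j/\varrho$ are iid with a smooth density supported in $[-1,1]$. For small $\eta$, every such $l$ is allowed in $\mathcal P_0$. Define

$$1+U_i^\sigma(A)=e^{Y_il(Z_i)-l(Z_i)^2/2}\left[1+\sigma\gamma(X_i)\sin\frac{Y_i-l(Z_i)}c\right],$$

$$D_\sigma(t)=\mathbb E_A\prod_{i=1}^n\left(1+tU_i^\sigma(A)\right).$$

The likelihood ratio of the two mixtures is $D_+(1)/D_-(1)$. The cubes are now dependent. We use the interpolation method of Barvinok (2016), which controls a polynomial without zeros in a large disc by its first few coefficients.

**Step 1: A likely event.** Let $\mathcal E$ be the event that $\max|Y_i|\le\log n$, each cube contains at most $2m$ observations, and

$$\Big|\sum_{Z_i\in Q}U_i^\sigma(A)\Big|\le n^{-\nu}\quad\text{for all }Q,\ \sigma\text{ and }A\text{ with }\max|A_j|\le\varrho.\tag{A1.3}$$

We show that $\mathbb P_+(\mathcal E)\to1$. The first two conditions follow from normal and binomial tail bounds.

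Since $\alpha\ge1$, we have $|\gamma|\le Cc\le C\varrho$. For $|Y_i|\le\log n$, therefore, $|U_i^\sigma|\le C\varrho\log n$, and $U_i^\sigma$ is Lipschitz in $A$ with constant $C\log n$.

Condition on the regressors and the true coefficients $A^\circ$. As $\int U_i^\sigma(A)\varphi=0$, the mean of $U_i^\sigma(A)$ is $\int U_i^\sigma(A)U_i^+(A^\circ)\varphi=O(\varrho^2)$. Truncation at $|Y_i|\le\log n$ changes this by less than any power of $n$.

By Hoeffding's inequality, each truncated sum exceeds $n^{-\nu}/2$ in absolute value with probability at most $2\exp(-n^{2\nu}/(C\log^2n))$. Only $2^d$ coefficients matter in each cube. A union bound over cubes, signs and a net of mesh $n^{-3}$ proves (A1.3).

From now on fix data in $\mathcal E$.

**Step 2: Absence of zeros.** Let $t$ be complex with $|t|\le n^{\nu/2}$. By (A1.3) and $\sum_{Z_i\in Q}(U_i^\sigma)^2\le n^{-3\nu}$,

$$\prod_{Z_i\in Q}(1+tU_i^\sigma)=1+w_Q(A),\qquad\bar w:=\sup|w_Q(A)|=o(1).$$

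Call two cubes adjacent if they share a vertex. Two families of cubes with no adjacency between them involve disjoint sets of coefficients.

For a set $\mathcal S$ of cubes, let $D[\mathcal S]=\mathbb E_A\prod_{Q\in\mathcal S}(1+w_Q)$. Following the induction of Dobrushin (1996), we show that

$$|D[\mathcal S]|\ge\tfrac12|D[\mathcal S\setminus\{Q\}]|>0\qquad\text{for }Q\in\mathcal S.$$

Expand the product and group its terms by the connected component $\mathcal C$ that contains $Q$:

$$D[\mathcal S]=D[\mathcal S\setminus\{Q\}]+\sum_{\mathcal C\ni Q}\mathbb E_A\Big[\prod_{Q'\in\mathcal C}w_{Q'}\Big]D[\mathcal S\setminus\mathcal C^+].$$

Here $\mathcal C^+$ consists of $\mathcal C$ and its neighbours. The induction hypothesis gives

$$|D[\mathcal S\setminus\mathcal C^+]|\le2^{3^d|\mathcal C|}|D[\mathcal S\setminus\{Q\}]|.$$

At most $C^j$ connected sets of size $j$ contain $Q$. The sum is thus at most $\sum_{j\ge1}(C\bar w)^j\le1/2$ times $|D[\mathcal S\setminus\{Q\}]|$, which completes the induction. So $D_\sigma$ has no zero in $|t|\le n^{\nu/2}$.

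**Step 3: Matching coefficients.** Fix an integer $p>2/\nu$. The coefficient of $t^v$ in $D_\sigma$, for $v\le p$, is a sum of at most $n^p$ expectations of products of $v$ factors $U_i^\sigma$. In the difference between $\sigma=1$ and $\sigma=-1$, only terms with an odd number of sines remain.

Write the sines as exponentials. Each remaining term is then a bounded linear combination of expressions

$$\mathbb E_A\Big[F(A)\exp\Big(\frac{\mathrm i}c\sum_j\omega_jA_j\Big)\Big],\qquad\omega_j=\sum_{i\in T}\pm\chi(Z_i/r-j),$$

where $|T|\le p$ is odd. All derivatives of $F$ with respect to $A_j/\varrho$ are bounded, because $\varrho\log n\le1$.

The sum $\sum_j\omega_j$ is an odd integer with at most $2^dp$ nonzero terms. Hence $|\omega_j|\ge1/(2^dp)$ for some $j$. Repeated integration by parts in this $A_j$ bounds the expectation by $C_M(c/\varrho)^M=C_Mn^{-\nu M}$ for every $M$. Thus the coefficients of $D_+$ and $D_-$ up to order $p$ differ by less than any power of $n$.

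**Step 4: Conclusion.** Write $D_\sigma(t)=\prod_j(1-t/t_j)$. There are at most $n$ roots, each of modulus above $n^{\nu/2}$. In the Taylor series of $\log D_\sigma$ at zero, the terms beyond order $p$ therefore contribute at most $2n^{1-\nu p/2}=o(1)$ at $t=1$.

The terms up to order $p$ are fixed polynomials in the coefficients of $D_\sigma$ up to order $p$, and these coefficients are bounded by $n^p$. By Step 3, $\log D_+(1)-\log D_-(1)\to0$ uniformly on $\mathcal E$. Since $\mathbb P_+(\mathcal E)\to1$, the total variation distance tends to zero. ■

## 7 Appendix 2

This appendix proves the results of Section 4. All bounds are uniform over $\mathcal P$. Constants may depend on $\delta$, which stays fixed until the last step of the proof of Theorem 4.2.

By binomial tail bounds, with probability tending to one all kept cubes have probability at least $\delta r^d$ and all other cubes have probability at most $3\delta r^d$. We condition on such a selection. Let $P$ be the law of $Z$ restricted to $\mathcal Z$, so that its mass is at least $1-3\delta\ge1/2$. Let $\|\cdot\|$ be the norm of $L^2[0,1]$. By (1.2),

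$$\Phi(t,x,z):=\int\left[1\{e\le t\}-\tau\right]f(e,x|z)\,de=\int_0^tf(e,x|z)\,de.$$

### 7.1 Auxiliary Lemmata

For a guess $\kappa$, define

$$M_Q(\lambda)=r^{-d}\int_Q\int_0^1b(z)\,\Phi\big(\kappa(x)-k(x)+\lambda'b(z)-l(z),x,z\big)\,dx\,dP(z)$$

and $T(\lambda)=\bar\lambda-\eta M_Q(\bar\lambda)$. The function $M_Q$ is the gradient of the convex criterion defining $\lambda_Q$.

**Lemma A2.1.** *For large $R$, the equation $M_Q=0$ has a unique solution $\lambda_Q$, and $|\lambda_Q|\le R-1$. On the ball of radius $R$, the Jacobian of $M_Q$ has eigenvalues in $[1/C,C]$. For small $\eta$ there are $\rho<1$ and a matrix $A$ of norm at most $\rho$ such that, for all $\lambda$,*

$$|T(\lambda)-\lambda_Q|\le\rho|\lambda-\lambda_Q|,\qquad|T(\lambda)-\lambda_Q-A(\lambda-\lambda_Q)|\le C|\lambda-\lambda_Q|^{1+\alpha}.$$

*Proof.* In rescaled coordinates, $r^{-d}P$ has mass at least $\delta$ on $Q$ and density at most $L$. By compactness, the Lebesgue measure of $\{|\lambda'b|\le t\}$ tends to zero with $t$, uniformly over $|\lambda|=1$. Hence

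$$r^{-d}\int_Q|\lambda'b|\,dP\ge|\lambda|/C,\qquad r^{-d}\int_Q(\lambda'b)^2dP\ge|\lambda|^2/C.$$

By (A2), $|\Phi|\le L$, and $\Phi(t,x,z)\operatorname{sign}(t)\ge1/C$ for $|t|\ge1$. Since $\kappa-k-l$ is bounded, $\lambda'M_Q(\lambda)\ge|\lambda|/C-C$. This gives a root in a fixed ball.

The Jacobian is the symmetric matrix $r^{-d}\iint bb'f$. Its eigenvalue bounds follow from (A2) and (A3), and it is Hölder of order $\alpha$. The root is therefore unique, and the first inequality holds for small $\eta$.

Take $A$ to be the identity minus $\eta$ times the Jacobian at $\lambda_Q$. For $|\lambda-\lambda_Q|\le1$, the second inequality is Taylor's theorem. For other $\lambda$, it follows from the first. ■

**Lemma A2.2.** *Let $v=C/(n_*r^d)$. An ordinary step from $\lambda$ has mean $T(\lambda)$ and total variance at most $v$. A signed step of width $w$ has mass one and satisfies*

$$\mathbb E\hat J(y)=w^{-D}J\Big(\frac{y-T(\lambda)}w\Big),\qquad\mathbb E\left[\int\Big(1+\frac{|y-T(\lambda)|}w\Big)|\hat J(y)|\,dy\right]^2\le Ce^{Cv/w^2}.$$

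*Proof.* We have $n_*\mathbb E\xi_1=T(\lambda)-\bar\lambda$ and $n_*\mathbb E|\xi_1|^2\le v$. This proves the first statement. The mass of $\hat J$ is the value of the integrand in (4.1) at $t=0$, which is one.

For a Poisson sample, $\mathbb E\prod_i(1+g(\xi_i))=\exp(n_*\mathbb Eg(\xi_1))$. So the entire function

$$W(u)=\exp\left(-\mathrm iu'(T(\lambda)-\bar\lambda)/w\right)\prod_i(1+\mathrm iu'\xi_i/w)$$

satisfies, for every $u\in\mathbb C^D$,

$$\mathbb EW(u)=1,\qquad\mathbb E|W(u)|^2=\exp\left(n_*\mathbb E|u'\xi_1|^2/w^2\right)\le e^{|u|^2v/w^2}.$$

The function $y\mapsto w^D\hat J(T(\lambda)+wy)$ has Fourier transform $J^{\rm ft}W$. This gives its expectation.

By Cauchy–Schwarz and Plancherel, the weighted integral in the lemma is at most a constant times the $L^2$ Sobolev norm of order $D+2$ of $J^{\rm ft}W$. By Cauchy's formula, the derivatives of $W$ up to this order have second moments at most $Ce^{Cv/w^2}$ on the unit ball. ■

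### 7.2 Proof of Lemma 4.1

Every step preserves mass. The value of $v$ at step $j$ is at most

$$v_j=Cj^2c^2(\log n)/C_0^2.$$

The steps use independent data. By Lemma A2.2 and Fubini's theorem, $\mathbb E\hat\mu_Q$ is the law of the final state of a Markov chain $\Lambda_q=0,\Lambda_{q-1},\dots,\Lambda_0$. Given $\Lambda_j$, the next state has mean $T(\Lambda_j)$ and total variance at most $Cj^4c^2$. For signed steps this follows from the width $j^2c$. For ordinary steps it follows from $\log n<j^2$.

Let $s_j^2=\mathbb E|\Lambda_j-\lambda_Q|^2$. By Lemma A2.1,

$$s_{j-1}\le\rho s_j+Cj^2c,\qquad|\mathbb E\Lambda_{j-1}-\lambda_Q|\le\rho|\mathbb E\Lambda_j-\lambda_Q|+Cs_j^{1+\alpha}.$$

The first recursion gives $s_j\le C(j+1)^2c+C\rho^{q-j}$. The second then gives $|\mathbb E\Lambda_0-\lambda_Q|\le Cc^{1+\alpha}+Cq\rho^q$. As $q\rho^q$ is smaller than any power of $n$, both moment bounds follow.

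It remains to bound $\Gamma_Q$. Put $\omega(\lambda)=1+|\lambda-\lambda_Q|/c$. After the ordinary steps, the measure is a point mass, at which $\omega$ has root mean square $O(\log n)$. For a signed step,

$$\omega(y)\le j^2\,\omega(\lambda)\left(1+\frac{|y-T(\lambda)|}{j^2c}\right).$$

Condition on the earlier steps and apply Minkowski's inequality and Lemma A2.2. Step $j$ multiplies the second moment of the $\omega$-weighted total variation by at most

$$Cj^4\exp\left(\frac{C\log n}{C_0^2j^2}\right).$$

The product over $j\le\sqrt{\log n}$ is at most $n^{C/C_0^2+o(1)}$, where $C$ does not depend on $C_0$. A large $C_0$ gives $\mathbb E\Gamma_Q^2\le n^\zeta$. ■

### 7.3 The Estimated Score

Put $g_\kappa(z)=\lambda_Q'b(z)-l(z)$ for $z\in Q$. Call $\Psi(t,z)$ *admissible* if

$$\Psi(0,z)=0,\qquad\|\partial_t\Psi(\cdot,z)\|_{C^\alpha}\le L,\qquad\|\partial_t\Psi(0,\cdot)\|_{C^\beta}\le L.$$

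By (A3) and (A4), both $\Phi_x=\Phi(\cdot,x,\cdot)$ and $(\Phi_x-\Phi_{x_0})/(x-x_0)$ are admissible. Define

$$\hat U_\Psi(t)=\sum_Q\int\int_Q\Psi(t+\lambda'b(z)-l(z),z)\,dP(z)\,\hat\mu_Q(d\lambda),$$

$$U_\Psi(t)=\int\Psi(t+g_\kappa(z),z)\,dP(z).$$

For a fresh observation and bounded functions $p$ and $g$,

$$\mathbb E\left[p(X)\hat\psi(Y-g(X),Z)\mid\hat\psi\right]=\int p(x)\,\hat U_{\Phi_x}\big(g(x)-k(x)\big)\,dx.\tag{A2.1}$$

**Lemma A2.3.** *Let $\Psi$ be admissible and let $\kappa,\tilde\kappa$ be guesses. For all $t$ and $x$:*

*(i) $|\mathbb E\hat U_\Psi(t)-U_\Psi(t)|\le Cc^{1+\alpha}$ and $\operatorname{var}\hat U_\Psi(t)\le n^{2\zeta-1}=o(h^{2s})$.*

*(ii) $\sup_{\mathcal Z}|g_\kappa-g_{\tilde\kappa}|\le C\|\kappa-\tilde\kappa\|$ and $\|g_k\|_{L^2(P)}\le Cr^\beta$.*

*(iii) $|U_\Psi(0)|\le C(B_n+\|\kappa-k\|)$.*

*(iv) The score satisfies*

$$\mathbb E\iint\left[\hat\psi(l(z)+e-t,z)-1\{e\le0\}+\tau\right]^2f(e,x|z)\,de\,dP(z)\le C\left(cn^\zeta+|t|+r^\beta+\|\kappa-k\|\right).$$

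*Proof.* (i) As a function of $\lambda$, the integral over $Q$ has a gradient with $C^\alpha$ norm at most $Cr^d$. A first order expansion at $\lambda_Q$ and Lemma 4.1 give the bias bound. The $\hat\mu_Q$ are independent, by Poisson sampling, and have mass one. The variance is therefore at most

$$C\sum_Qr^{2d}c^2\,\mathbb E\Gamma_Q^2\le Cr^dc^2n^\zeta\le n^{2\zeta-1}.$$

(ii) Changing $\kappa$ to $\tilde\kappa$ changes $M_Q$ by at most $C\|\kappa-\tilde\kappa\|$. The first claim follows from Lemma A2.1.

Let $\bar\Phi(t,z)=\int\Phi(t,x,z)\,dx$. For every piecewise polynomial $\chi$ of degree less than $\beta$, the equations $M_Q(\lambda_Q)=0$ with $\kappa=k$ give

$$\int\chi(z)\bar\Phi(g_k(z),z)\,dP(z)=0.\tag{A2.2}$$

Take $\chi=g_k+l-l_r$. Since $g_k$ is bounded, (A2) yields

$$\int g_k^2\,dP\le C\int g_k\bar\Phi(g_k,z)\,dP=C\int(l_r-l)\bar\Phi(g_k,z)\,dP\le Cr^\beta\|g_k\|_{L^2(P)}.$$

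(iii) By (ii), we may take $\kappa=k$. The ratio $\partial_t\Psi(0,z)/\partial_t\bar\Phi(0,z)$ has bounded $C^\beta$ norm. It is thus uniformly within $Cr^\beta$ of a piecewise polynomial $\chi$. Subtracting (A2.2) and expanding at $t=0$ gives

$$|U_\Psi(0)|\le C\int\left(r^\beta|g_k|+|g_k|^{1+\alpha}\right)dP\le CB_n.$$

(iv) Let $\psi^\circ$ be the score obtained when $\hat\mu_Q$ is replaced by a point mass at $\lambda_Q$. By Cauchy–Schwarz,

$$(\hat\psi-\psi^\circ)^2(y,z)\le\Gamma_Q\int\left|1\{y\le\lambda'b(z)\}-1\{y\le\lambda_Q'b(z)\}\right||\hat\mu_Q|(d\lambda).$$

The integral of the right side against a bounded density in $y$ is at most $Cc\Gamma_Q^2$. Also, $\psi^\circ(l(z)+e-t,z)$ differs from $1\{e\le0\}-\tau$ only on an interval of length $|t+g_\kappa(z)|$. Now apply Lemma 4.1 and (ii). ■

### 7.4 Proof of Theorem 4.2

Note that $(nh)^{-1/2}\asymp h^s$ and $cn^\zeta\to0$.

**Step 1: The error of $\hat\kappa$.** Define

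$$\mathcal G(\kappa)(x)=\int\Phi\big(\kappa(x)-k(x)+g_\kappa(z),x,z\big)\,dP(z).$$

By Lemma A2.3, $\mathcal G$ is Lipschitz in $L^2$ and $\|\mathcal G(k)\|\le CB_n$.

Let $\kappa,\tilde\kappa\in\mathcal K$. In the double integral $\langle\mathcal G(\kappa)-\mathcal G(\tilde\kappa),\kappa-\tilde\kappa\rangle$, we may add the piecewise polynomial $g_\kappa-g_{\tilde\kappa}$ to the factor $\kappa-\tilde\kappa$. This is because $M_Q(\lambda_Q)=0$ for both guesses. By (A2) and $\int(\kappa-\tilde\kappa)=0$,

$$\langle\mathcal G(\kappa)-\mathcal G(\tilde\kappa),\kappa-\tilde\kappa\rangle\ge\frac1C\iint(\kappa-\tilde\kappa+g_\kappa-g_{\tilde\kappa})^2\,dx\,dP\ge\frac{\|\kappa-\tilde\kappa\|^2}{2C}.$$

Let $\Pi$ be the projection onto the span of the $p_v$. For small $\eta_1$, the map $\kappa\mapsto\kappa-\eta_1\Pi\mathcal G(\kappa)$ thus has Lipschitz constant $\rho_1<1$ on $\mathcal K$. Choose $k_h\in\mathcal K$ with $\sup|k_h-k|\le Ch^s$. Then $\|\mathcal G(k_h)\|\le C(B_n+h^s)$.

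Given $\kappa_j$, the sum over $v$ in (4.2) estimates $\Pi\mathcal G(\kappa_j)$. By (A2.1) and Lemma A2.3(i), (iv), its root mean square error in $L^2$ is at most

$$C\left[(jr^\beta)^{1+\alpha}+h^s+(n_jh)^{-1/2}\right]\le Cj^2(B_n+h^s).$$

Projection onto $\mathcal K$ does not increase distances. Hence $d_j=(\mathbb E\|\kappa_j-k_h\|^2)^{1/2}$ satisfies $d_{j-1}\le\rho_1d_j+Cj^2(B_n+h^s)$. Summing the recursion gives

$$\|\hat\kappa-k\|=O_P(B_n+h^s).\tag{A2.3}$$

We now condition on $\hat\kappa$, and may assume $\|\hat\kappa-k\|\le C(B_n+h^s)$.

**Step 2: The bias term.** Let $\bar U(t,x)=\mathbb E\hat U_{\Phi_x}(t)$ and $f_0=\int f(0,x_0|z)\,dP(z)$. The function $\bar U$ is the same for every evaluation of $\hat H$. By Lemma 4.1,

$$\partial_t\bar U(t,x)=\sum_Q\int_Q\mathbb Ef\big(t+\Lambda_Q'b(z)-l(z),x\,\big|\,z\big)\,dP(z).$$

So (A3) and Lemma A2.3(ii) give

$$|\partial_t\bar U(t,x)-f_0|\le C\left[|x-x_0|+|t|^\alpha+(r^\beta+h^s)^\alpha\right].\tag{A2.4}$$

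By Lemma A2.3(i), (iii), we have $\bar U(0,x_0)=O(B_n+h^s)$. Since $f_0\ge1/(2L)$, there is $t_*=O(B_n+h^s)$ with $\bar U(t_*,x_0)=0$.

Apply the same two parts of the lemma to $(\Phi_x-\Phi_{x_0})/(x-x_0)$, which is Lipschitz in $t$. This gives

$$|\bar U(t_*,x)|\le C|x-x_0|(B_n+h^s).\tag{A2.5}$$

**Step 3: The local iteration.** Define

$$\vartheta^\circ=S^{-1}\int K(u)\mathbf u\,k(x_0+hu)\,du+t_*\mathbf e_0.$$

The function $\vartheta^{\circ\prime}\mathbf u-k(x_0+hu)-t_*$ is $O(h^s)$ on $[-1,1]$ and orthogonal to $K(u)\mathbf u$.

Let $\vartheta$ be independent of the fresh data in $\hat H$, with $\vartheta-\vartheta^\circ=O_P(a^{1/2})$. For a sufficiently small fixed $\nu>0$, we claim that

$$\hat H(\vartheta)=f_0S(\vartheta-\vartheta^\circ)+N_n+O_P\left(hB_n+n^{-\nu}|\vartheta-\vartheta^\circ|\right)+o_P(h^s),\tag{A2.6}$$

where

$$N_n=\frac1{n''h}\sum_iK(u_i)\mathbf u_i\left[1\{\varepsilon_i\le0\}-\tau\right]1\{Z_i\in\mathcal Z\}=O_P(h^s).$$

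Indeed, by (A2.1), the mean of $\hat H(\vartheta)$ given $\vartheta$ is

$$\int K(u)\mathbf u\,\bar U\big(\vartheta'\mathbf u-k(x_0+hu),x_0+hu\big)\,du.$$

Expand $\bar U$ at $t_*$ and use (A2.4) and (A2.5). This gives the right side of (A2.6) without $N_n$. The fluctuation due to the $\hat\mu_Q$ is $o_P(h^s)$, by Lemma A2.3(i). The remaining sampling error differs from $N_n$ by $o_P((nh)^{-1/2})$, by Lemma A2.3(iv). This proves the claim.

By (A2.3), the starting value satisfies

$$\vartheta^{(0)}-\vartheta^\circ=O_P\big(a+(B_n+h)a^{-1/2}\big)=O_P(a).$$

After decreasing $\nu$ if necessary, (A2.6) therefore gives $\hat f=f_0+O_P(n^{-\nu})$. Each step of (4.3) now satisfies

$$\vartheta^{(j+1)}-\vartheta^\circ=-(f_0S)^{-1}N_n+O_P\left(hB_n+n^{-\nu}|\vartheta^{(j)}-\vartheta^\circ|\right)+o_P(h^s),$$

and all iterates remain within $O_P(a)$ of $\vartheta^\circ$.

Choose $q_0>1+1/\nu$. Since $\mathbf e_1'\vartheta^\circ/h=\theta+b_n$,

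$$\frac{\mathbf e_1'\vartheta^{(q_0)}}h=\theta+b_n-\frac{\mathbf e_1'S^{-1}N_n}{hf_0}+O_P(B_n)+o_P(h^{s-1}).\tag{A2.7}$$

This proves the first assertion of the theorem.

**Step 4: The limit law.** The condition $d\le d^*$ is equivalent to

$$\frac{(1+\alpha)\beta}{2\beta+d}\ge\frac{s-1}{2s+1}.$$

Because of the logarithm in $B_n$, it implies $B_n=o(h^{s-1})$, including in the case of equality.

In (A2.7), remove the indicator of $\mathcal Z$ from $N_n$, and replace $f_0$ by $f_1=f_X(x_0)f_{\varepsilon|X}(0|x_0)$. We have $\mathbb P(Z\notin\mathcal Z)\le3\delta$ and $|f_1-f_0|\le3L\delta$. The change in $\sqrt{nh^3}$ times the estimator therefore has second moment at most $C\delta$, with $C$ independent of $\delta$.

Average over the two halves. The remainders vanish uniformly over $\mathcal P$ for each fixed $\delta$. If $\delta_n\to0$ sufficiently slowly, a diagonal argument thus gives

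$$\sqrt{nh^3}\,(\hat\theta-\theta-b_n)=\frac1{f_1\sqrt{nh}}\sum_{i=1}^nK^*(u_i)\left[\tau-1\{\varepsilon_i\le0\}\right]+o_P(1).$$

The normalized summands are iid, centered and bounded by $C(nh)^{-1/2}$. The variance of the sum is $V+O(h)$. Lyapunov's theorem completes the proof. ■

### 7.5 Proof of Theorem 4.3

The lower bound $n^{-(s-1)/(2s+1)}$ is that of Stone (1980). To obtain it in $\mathcal P_0$'s design, take uniform regressors, $l=0$, and normal errors with $\tau$-quantile zero. Compare $k(x)=\pm\eta h^sg((x-x_0)/h)$, where $g$ is smooth, odd and compactly supported, with $g'(0)=1$. For small $\eta$ both distributions lie in $\mathcal P$. Their Kullback–Leibler divergence is $O(\eta^2)$, and the values of $\theta$ differ by $2\eta h^{s-1}$. Together with Theorems 3.1 and 4.2, this proves (i).

If $d\le d^*$, Theorem 4.2 gives an oracle efficient estimator. If $d>d^*$, Theorem 3.1 rules out the oracle rate over $\mathcal P$. For $\alpha=1$, Theorem 3.2 with small $\nu$ rules it out over $\mathcal P_0$. This proves (ii).

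Finally, $d>2\alpha\beta$ means that the exponent of $B_n$ is less than $1/2$. A linear $k$ satisfies (A5) for every $s$. Apply Theorem 4.2 with $s$ so large that $n^{-(s-1)/(2s+1)}=o(B_n)$. The alternatives in Theorem 3.1 are linear, so the lower bound applies as well. This proves (iii). ■
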